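# Nested Alternating Minimization with Inexact FISTA: Necessary and Sufficient Accuracy for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gur, Sabach and Shtern proved that nested alternating minimization with FISTA converges globally on non-convex and non-smooth problems, provided that all proximal steps and one block minimization are exact. We extend their theorem to inexact computations, under which the objective values may increase, and determine exactly which errors can be tolerated. Suppose that every minimization in outer iteration $k$ is solved to within $\varepsilon_k^2$. Under the Kurdyka–Łojasiewicz property, convergence is guaranteed if and only if
$$\sum_{n\ge0}\Big(2^n\sum_{2^n\le k<2^{n+1}}\varepsilon_k^2\Big)^{1/2}<\infty .$$
We also find the necessary and sufficient condition for each Łojasiewicz exponent. The classical requirement $\sum_k\varepsilon_k<\infty$ is enough for non-increasing tolerances and for the exponent $1/2$. In general it is not enough, even for semi-algebraic problems.

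**Keywords** Non-convex and non-smooth optimization · Alternating minimization · Inexact FISTA · Global convergence · Kurdyka–Łojasiewicz property

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Many non-convex and non-smooth problems become tractable when all but one block of variables is fixed. Alternating minimization exploits this structure. The Kurdyka–Łojasiewicz (KL) property is the standard tool for proving its global convergence, that is, convergence of the whole sequence of iterates [1, 5].

In nested alternating minimization (NAM) [9], each block subproblem is treated by several steps of an inner algorithm. Gur, Sabach and Shtern [10, Theorem 3.1] proved global convergence when the subproblems are strongly convex, the inner algorithm is FISTA [2], and the number of inner steps grows exponentially. Their scheme evaluates every gradient and proximal mapping exactly, and it minimizes exactly over one further block, which may be non-convex. Although FISTA is not a descent method, their proof needs the objective values to be eventually non-increasing along the outer iterations. This property is lost when gradients are estimated or when proximal mappings are computed iteratively.

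In convex optimization, the usual answer is to require summable errors [18, 19]. In the non-convex setting, one line of work imposes relative error criteria, or admits summable errors as long as a merit function still decreases [1, 6, 8, 9].

A second line of work allows the values to increase and adds the tail of the error series to the objective. For errors of size $\varepsilon_k$, this leads to conditions of the type
$$\sum_k\Big(\sum_{l\ge k}\varepsilon_l^2\Big)^{\vartheta}<\infty\quad\text{for some }\vartheta\in(0,1); \tag{1}$$
see [12, 17, 20], and [13] for continuous time. The error models in these works differ in detail. Results of this kind assume a Łojasiewicz exponent, the KL property of an augmented function [21], or an additional property of the desingularizing function [16]. To our knowledge, the error sequences that preserve global convergence have not been characterized.

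### 1.1 Our Contribution

We give such a characterization for NAM with FISTA.

- **The exact condition for KL functions.** The theorem of [10] remains true with errors in every step, and the iterates have finite length, if the dyadic series in the abstract converges (Theorem 3.1). This condition is strictly weaker than (1). It involves neither the desingularizing function nor the number of inner steps. For *every* tolerance sequence that violates it, we construct a problem on which convergence fails (Theorem 4.1).
- **The exact condition for each Łojasiewicz exponent.** The same two theorems give a necessary and sufficient condition for each exponent $\theta\in[1/2,1)$. For $\theta>1/2$, the requirement $\sum_k k^a\varepsilon_k<\infty$ guarantees convergence if and only if $a>1-1/(2\theta)$. For rational $\theta$, this threshold is sharp already for semi-algebraic problems (Proposition 4.1).
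- **Other nested algorithms.** The analysis uses a single block-wise inequality, which involves no subgradients. It therefore also covers hybrid schemes and non-convex subproblems (Theorem 3.2).

Several ingredients come from earlier work. The corrected objective is used in [13, 20], and dyadic summation in Łojasiewicz arguments appears in [7]. Our dyadic series is a discrete form of a norm that goes back to Beurling [3]. Comparing an inexact iterate with a nearby exact proximal point is an idea used in [6]. Linear convergence of exact FISTA-type methods under strong convexity is known [14, 15]; Lemma A.1 gives the version with errors that we need.

Section 2 describes the problem and the algorithm. Section 3 proves that our conditions are sufficient, Section 4 proves that they are necessary, and Section 5 concludes. Technical proofs are in the appendices.

## 2 The NAM Scheme with Inexact FISTA

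As in [10], we study
$$\min_{(z,u)\in\mathbb R^d\times\mathbb R^{d_0}}F(z,u)\equiv G(z,u)+\sum_{i=1}^pg_i(z_i)+g_0(u), \tag{P}$$
where $z=(z_1,\dots,z_p)$. The function $G$ is continuously differentiable, $g_0,\dots,g_p$ are proper and lower semi-continuous, and $F$ is bounded from below. We write $\partial$ for the limiting sub-differential and call a point $v=(z,u)$ critical if $0\in\partial F(v)$.

The function $F$ has the *KL property* at $\bar v\in\operatorname{dom}F$ if there are $\eta>0$ and a continuous concave function $\chi$ on $[0,\eta)$, with $\chi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
$$\chi'\big(F(v)-F(\bar v)\big)\operatorname{dist}(0,\partial F(v))\ge1 \tag{2}$$
whenever $\|v-\bar v\|<\eta$ and $0<F(v)-F(\bar v)<\eta$.

It has *Łojasiewicz exponent* $\theta\in[1/2,1)$ at $\bar v$ if there are $c,\eta>0$ such that
$$\operatorname{dist}(0,\partial F(v))\ge c\,|F(v)-F(\bar v)|^{\theta} \tag{3}$$
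whenever $\|v-\bar v\|<\eta$ and $|F(v)-F(\bar v)|<\eta$. Inequality (3) implies the KL property, and semi-algebraic functions satisfy it for some $\theta$ [4]. Unlike (2), it also applies below the level $F(\bar v)$.

If $F$ is constant on a compact set and has the KL property at each of its points, then one pair $(\eta,\chi)$ serves for all of them [5, Lemma 6]. A finite covering gives the same uniformity for (3).

The subproblems of outer iteration $k$ have the objectives $\Psi_i^k=\varphi_i^k+g_i$, where $\varphi_0^k=G(z^k,\cdot)$ and
$$\varphi_i^k(x)=G(z_1^{k+1},\dots,z_{i-1}^{k+1},x,z_{i+1}^k,\dots,z_p^k,u^{k+1}),\qquad i=1,\dots,p.$$
For a constant $L_i^k>0$, a proximal gradient step from $y$ minimizes the model
$$Q_i^k(x;y)=\varphi_i^k(y)+\langle\nabla\varphi_i^k(y),x-y\rangle+\frac{L_i^k}2\|x-y\|^2+g_i(x).$$
A *$\delta$-minimizer* of a function is a point whose value exceeds the infimum by at most $\delta$.

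**Algorithm 1** NAM with Inexact FISTA

**Input:** a point $(z^0,u^0)$, tolerances $\varepsilon_k\ge0$, and arbitrary integers $j_i^k\ge1$.

For $k=0,1,\dots$:

1. Let $u^{k+1}$ be an $\varepsilon_k^2$-minimizer of $\Psi_0^k$.
2. For $i=1,\dots,p$:
   - Set $x^0=y^0=z_i^k$ and $t_0=1$.
   - For $l=0,\dots,j_i^k-1$, let $x^{l+1}$ be an $\varepsilon_k^2$-minimizer of $Q_i^k(\cdot\,;y^l)$, and set
$$t_{l+1}=\frac{1+\sqrt{1+4t_l^2}}2,\qquad y^{l+1}=x^{l+1}+\frac{t_l-1}{t_{l+1}}(x^{l+1}-x^l).$$
   - Set $z_i^{k+1}=x^{j_i^k}$.

**Remark 2.1** (i) The algorithm of [10] is the case $\varepsilon_k=0$ and $j_i^k=s+2^{\lfloor k/r\rfloor}-1$, with fixed integers $s$ and $r$.

(ii) The tolerance does not have to decrease within an inner loop, however long that loop is.

(iii) Gradient errors are included. Let $g_i$ be convex, and form the model with a gradient error of norm at most $(L_i^k)^{1/2}\varepsilon_k$. An $\varepsilon_k^2$-minimizer of that model has a gap $\Delta$ in the true model with $\Delta\le\varepsilon_k^2+\varepsilon_k\sqrt{2\Delta}$, so $\Delta\le4\varepsilon_k^2$. The factor 4 only changes the constant in condition (B) below.

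## 3 Convergence Analysis

We first define the conditions on the tolerances. For a finite interval of integers $W$, let $|W|$ be its cardinality and put
$$E(W)=\sum_{k\in W}\varepsilon_k^2 .$$
With $I_n=\{2^n,\dots,2^{n+1}-1\}$, the condition for general KL functions is
$$\sum_{n\ge0}\sqrt{2^nE(I_n)}<\infty. \tag{$\mathrm E_1$}$$

For $\theta\in(1/2,1)$, cut $\{1,2,\dots\}$ from left to right into consecutive *windows* $W_1,W_2,\dots$. Each window is the shortest interval that starts at the first unused index and satisfies
$$|W_n|\,E(W_n)^{2\theta-1}\ge1. \tag{4}$$
The condition for the exponent $\theta$ is
$$\sum_nE(W_n)^{1-\theta}<\infty. \tag{$\mathrm E_\theta$}$$
The cutting stops only if all remaining tolerances vanish, in which case this is a finite sum. The condition for the exponent $1/2$ is
$$\sum_k\varepsilon_k<\infty. \tag{$\mathrm E_{1/2}$}$$
Each of the three conditions implies $\sum_k\varepsilon_k^2<\infty$.

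Next we state what we require of a nested algorithm. Fix $\bar L>0$ and define the *proximal gap*
$$\Gamma_i^k(x)=\Psi_i^k(x)-\inf_y\big\{\Psi_i^k(y)+\bar L\|y-x\|^2\big\}\ge0 .$$

**(B)** There are $c,C>0$ such that, for all $k\ge1$ and $i=1,\dots,p$,
$$\Psi_i^k(z_i^{k+1})+c\Big(\|z_i^{k+1}-z_i^k\|^2+\Gamma_i^k(z_i^k)\Big)\le\Psi_i^k(z_i^k)+C\varepsilon_k^2<\infty .$$

We also make explicit a smoothness property that is used in [10, Appendix B].

**Assumption 1** The gradient $\nabla G$ is Lipschitz continuous on bounded sets.

### 3.1 The Strongly Convex Setting

For a bounded sequence of iterates, Assumptions 1 and 2 of [10] imply the following.

**Assumption 2** There are $\sigma,\bar L>0$ such that, for all $k\ge0$ and $i=1,\dots,p$:

(a) $\varphi_i^k$ and $g_i$ are convex, and $\Psi_i^k$ is $\sigma$-strongly convex;

(b) $\nabla\varphi_i^k$ is $L_i^k$-Lipschitz continuous, and $L_i^k\le\bar L$.

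**Theorem 3.1** *Let $\{(z^k,u^k)\}$ be a bounded sequence generated by Algorithm 1 under Assumptions 1 and 2. Suppose that one of the following holds.*

*(i) $F$ has the KL property at every limit point, and $(\mathrm E_1)$ holds.*

*(ii) $F$ has Łojasiewicz exponent $\theta\in(1/2,1)$ at every limit point, and $(\mathrm E_\theta)$ holds.*

*(iii) $F$ has Łojasiewicz exponent $1/2$ at every limit point, and $(\mathrm E_{1/2})$ holds.*

*Then $\sum_k\|z^{k+1}-z^k\|<\infty$, so $\{z^k\}$ converges to some $z^*$. For every limit point $u^*$ of $\{u^k\}$, the point $(z^*,u^*)$ is critical for $F$.*

The proof uses two propositions, which are proved in Appendices A and B. The second is needed because an inexact iterate may have no small subgradient. It provides a nearby point that has one and whose value is almost the same.

**Proposition 3.1** *Under Assumption 2, Algorithm 1 satisfies (B), with constants that depend only on $\sigma$ and $\bar L$.*

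**Proposition 3.2** *Suppose that Assumption 1 and (B) hold, that $u^{k+1}$ is chosen as in step 1, that the iterates are bounded, and that $\sum_k\varepsilon_k^2<\infty$. Put $F_k=F(z^k,u^k)$. Then there are constants $C_0,C_1>0$ and points $\bar v^k$ such that, for $k\ge1$, the numbers*
$$D_k=F_k-F_{k+1}+C_0\varepsilon_k^2$$
*satisfy*
$$\|z^{k+1}-z^k\|^2+\operatorname{dist}^2(0,\partial F(\bar v^k))+|F(\bar v^k)-F_k|+|F_{k+1}-F_k|\le C_1D_k . \tag{5}$$
*Moreover, $\sum_kD_k<\infty$ and $F_k$ converges to some $F^*$. The sequence $\{\bar v^k\}$ is bounded and has the same limit points as $\{(z^k,u^k)\}$. Each of these is critical and has the value $F^*$.*

**Proof of Theorem 3.1** By the two propositions, it suffices to show that $\sum_k\sqrt{D_k}<\infty$. Put $r_k=F_k-F^*$, so that
$$r_{k+1}=r_k-D_k+C_0\varepsilon_k^2 . \tag{6}$$
The points $\bar v^k$ approach the compact set of limit points, and $F(\bar v^k)\to F^*$. Throughout, we take $k$ large enough for $\bar v^k$ to lie in the neighborhood of the uniform version of (2) or (3). The letter $C$ denotes constants independent of the indices.

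*Case (i).* Define
$$U_k=C_0\sum_{l\ge k}\varepsilon_l^2,\qquad H_k=\sum_{l\ge k}D_l=r_k+U_k .$$
Both sequences are non-increasing and tend to zero. Call $k$ *regular* if $H_k>2U_k$. For a regular index we have $r_k>H_k/2>0$, and there are two possibilities.

If $C_1D_k\ge H_k/4$, then
$$\sqrt{H_k}-\sqrt{H_{k+1}}\ge\frac{D_k}{2\sqrt{H_k}}\ge\frac{\sqrt{D_k}}{4\sqrt{C_1}} .$$
If $C_1D_k<H_k/4$, then (5) gives $F(\bar v^k)-F^*>H_k/4$. Since $\chi'$ is non-increasing, (2) and (5) give $\chi'(H_k/4)\sqrt{C_1D_k}\ge1$. By concavity,
$$\chi(H_k/4)-\chi(H_{k+1}/4)\ge\chi'(H_k/4)\frac{D_k}4\ge\frac{\sqrt{D_k}}{4\sqrt{C_1}} .$$
Both left-hand sides are nonnegative for all $k$ and telescope. Hence the sum of $\sqrt{D_k}$ over the regular indices is finite.

Now let $k$ be the first index in $I_n$ that is not regular, if there is one. The sum of $D_l$ over the non-regular indices of $I_n$ is at most $H_k\le2U_{2^n}$. By the Cauchy–Schwarz inequality, the corresponding sum of $\sqrt{D_l}$ is at most $\sqrt{2^{n+1}U_{2^n}}$. These bounds are summable, because
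$$\sum_n\sqrt{2^nU_{2^n}}\le\sqrt{C_0}\sum_n2^{n/2}\sum_{m\ge n}\sqrt{E(I_m)}\le4\sqrt{C_0}\sum_m\sqrt{2^mE(I_m)}<\infty .$$
This proves case (i).

In the other two cases, (3) and (5) give $|F(\bar v^k)-F^*|\le CD_k^{1/(2\theta)}$. Since $D_k\to0$ and $2\theta\ge1$, another use of (5) gives a constant $C_2>1$ such that
$$\max\{|r_k|,|r_{k+1}|\}^{2\theta}\le C_2D_k . \tag{7}$$

*Case (ii).* If the tolerances eventually vanish, case (i) applies. Otherwise there are infinitely many windows. Put $E_n=E(W_n)$ and $A_n=\sum_{k\in W_n}D_k$. We first show that
$$\sum_nA_n^{1-\theta}<\infty . \tag{8}$$

By (4), some $k_n\in W_n$ satisfies $D_{k_n}\le A_n/|W_n|\le A_nE_n^{2\theta-1}$. Define $\delta>0$ by $\delta^{1-\theta}=1/4$. From (7) and Young's inequality,
$$|r_{k_n}|\le(C_2A_n)^{1/(2\theta)}E_n^{1-1/(2\theta)}\le\delta A_n+CE_n .$$
Summing (6) over $k_{n-1}\le k<k_{n+1}$, a range that contains $W_n$, yields
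$$A_n\le\delta(A_{n-1}+A_{n+1})+C(E_{n-1}+E_n+E_{n+1}).$$
Since $t\mapsto t^{1-\theta}$ is subadditive,
$$A_n^{1-\theta}\le\tfrac14\big(A_{n-1}^{1-\theta}+A_{n+1}^{1-\theta}\big)+C\big(E_{n-1}^{1-\theta}+E_n^{1-\theta}+E_{n+1}^{1-\theta}\big).$$
Sum over a finite range of $n$ and absorb the first term into the left-hand side. The boundary terms are bounded, so $(\mathrm E_\theta)$ gives (8).

We now bound the sum of $\sqrt{D_k}$ over one window $W_n=\{a,\dots,b\}$. Let $W'=W_n\setminus\{b\}$ and $E'=C_0E(W')$. For $a\le k\le b$, set
$$h_k=r_a-\sum_{a\le l<k}D_l .$$
This sequence is non-increasing, and $|h_k-r_k|\le E'$ by (6). For $k\in W'$, put $m_k=\max\{|h_k|,|h_{k+1}|\}$.

If $m_k>2E'$, then (7) gives $(m_k/2)^{2\theta}\le C_2D_k$, and therefore
$$\sqrt{D_k}\le CD_km_k^{-\theta}\le C\int_{h_{k+1}}^{h_k}|t|^{-\theta}\,dt .$$
The intervals $[h_{k+1},h_k]$ have disjoint interiors and lie in an interval of length at most $A_n$. These indices thus contribute at most $CA_n^{1-\theta}$.

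If $m_k\le2E'$, then $[h_{k+1},h_k]\subset[-2E',2E']$. The corresponding numbers $D_k$ sum to at most $4E'$, so their square roots sum to at most $2\sqrt{|W'|E'}$. The minimality of $W_n$ gives $|W'|E(W')^{2\theta-1}<1$. Hence this contribution is at most $CE_n^{1-\theta}$.

Finally, $\sqrt{D_b}\le A_n^{1-\theta}$ once $A_n\le1$. Altogether,
$$\sum_{k\in W_n}\sqrt{D_k}\le C\big(A_n^{1-\theta}+E_n^{1-\theta}\big),$$
which is summable by (8) and $(\mathrm E_\theta)$.

*Case (iii).* Let $\mu=1-1/C_2$ and $r^\pm=\max\{\pm r,0\}$. From (6) and (7),
$$r_{k+1}^+\le\mu r_k^++C_0\varepsilon_k^2,\qquad r_k^-\le\mu r_{k+1}^-+C_0\varepsilon_k^2 .$$
Take square roots and sum over finite ranges of $k$. Since $\sqrt\mu<1$, the sequence $\{r_k\}$ is bounded, and $\sum_k\varepsilon_k<\infty$, we obtain $\sum_k\sqrt{|r_k|}<\infty$. The bound $D_k\le|r_k|+|r_{k+1}|+C_0\varepsilon_k^2$ completes the proof. □

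The following criteria are easy to check.

**Corollary 3.1** *Under Assumptions 1 and 2, the conclusions of Theorem 3.1 hold for a bounded sequence in each of these cases.*

*(i) $F$ has the KL property, and $\{\varepsilon_k\}$ is bounded above by a non-increasing summable sequence.*

*(ii) $F$ has the KL property, and $\sum_k\sqrt k\,\varepsilon_k<\infty$.*

*(iii) $F$ has Łojasiewicz exponent $\theta\in(1/2,1)$ at the limit points, and $\sum_kk^a\varepsilon_k<\infty$ for some $a>1-1/(2\theta)$.*

**Proof** In (i), condition $(\mathrm E_1)$ follows from Cauchy's condensation test. In (ii), it follows from $\sqrt{2^nE(I_n)}\le\sum_{k\in I_n}\sqrt k\,\varepsilon_k$.

In (iii), only finitely many windows have $E(W)>1$. For $m\ge0$, let $N_m$ count the windows with $4^{-m-1}<E(W)\le4^{-m}$. Each of them satisfies $\sum_{k\in W}\varepsilon_k\ge2^{-m-1}$ and has length at least $\ell=4^{m(2\theta-1)}$. The $(j+1)$th of them therefore starts after index $j\ell$. Hence
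$$2^{-m-1}\ell^a\sum_{0\le j<N_m}j^a\le\sum_kk^a\varepsilon_k,$$
which gives
$$N_m\le1+C\,2^{m(1-2a(2\theta-1))/(1+a)} .$$
The assumption on $a$ is equivalent to $1-2a(2\theta-1)<2(1-\theta)(1+a)$. Thus $\sum_mN_m4^{-m(1-\theta)}<\infty$, and $(\mathrm E_\theta)$ holds. □

**Remark 3.1** Condition (1) forces $\sum_{l\ge k}\varepsilon_l^2=O(k^{-1/\vartheta})$, and so it implies $(\mathrm E_1)$. The converse fails for $\varepsilon_k=1/(k\log^2k)$, $k\ge2$.

### 3.2 Hybrid NAM Scheme

The proof of Theorem 3.1 uses the nested algorithm only through (B). This gives an inexact counterpart of the hybrid scheme in [10, Sect. 3.2].

Fix constants $\sigma,\nu,\bar L,C>0$, $q\in[0,1)$ and $J\in\mathbb N$, and start in $\operatorname{dom}F$. For each pair $(i,k)$ separately, allow any of the following updates in step 2.

(a) The function $\Psi_i^k$ is $\sigma$-strongly convex, and an arbitrary nested algorithm returns a point with
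$$\Psi_i^k(z_i^{k+1})-\min\Psi_i^k\le q\big(\Psi_i^k(z_i^k)-\min\Psi_i^k\big)+C\varepsilon_k^2 . \tag{9}$$

(b) The functions $g_i$ and $\varphi_i^k+\frac{L_i^k}{2J}\|\cdot\|^2$ are convex, and $\nabla\varphi_i^k$ is $L_i^k$-Lipschitz with $\nu\le L_i^k\le\bar L$. Between 1 and $J$ inexact FISTA steps are taken.

(c) The function $g_i$ may be non-convex, and $\nabla\varphi_i^k$ is $(L_i^k-\nu)$-Lipschitz with $\nu\le L_i^k\le\bar L$. Between 1 and $J$ inexact proximal gradient steps are taken, that is, steps with $y^l=x^l$.

**Theorem 3.2** *Theorem 3.1 and Corollary 3.1 hold for this scheme without Assumption 2.*

**Proof** Each update satisfies (B) with uniform constants, by Lemma A.2. The proofs above apply unchanged. □

## 4 Necessity of the Conditions

**Theorem 4.1** *Consider any of the three cases of Theorem 3.1, and let $\{\varepsilon_k\}$ be any nonnegative sequence that violates its tolerance condition. Then there is an instance of (P), with the KL property or the Łojasiewicz exponent of that case at every critical point, for which the following holds. Assumptions 1 and 2 are satisfied, and for every choice of the integers $j_i^k$, Algorithm 1 has a bounded run in which $\{z^k\}$ does not converge.*

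All the instances have $p=1$, $d=d_0\le3$, $L_1^k=\sigma=1$, and the form
$$F(z,u)=\tfrac12\|z-u\|^2+g_0(u). \tag{10}$$
Here the model $Q_1^k(\cdot\,;y)$ equals $\Psi_1^k$ for every $y$. So, whatever the number of inner steps, any sequence with
$$u^{k+1}\in\operatorname*{argmin}_u\Big\{g_0(u)+\tfrac12\|u-z^k\|^2\Big\},\qquad\|z^{k+1}-u^{k+1}\|\le\varepsilon_k \tag{11}$$
is a run of Algorithm 1. The subgradients of $F$ are the vectors $(z-u,\ u-z+\xi)$ with $\xi\in\partial g_0(u)$.

Suppose first that $\sum_k\varepsilon_k=\infty$. Take $d=1$ and $g_0=0$. Then $F$ has exponent $1/2$, and hence every larger exponent. Steps of length $\min\{\varepsilon_k,1\}$ can carry $z^k$ back and forth across $[0,1]$ forever. This settles case (iii). In the other two cases we may now assume that $\sum_k\varepsilon_k<\infty$.

In both remaining constructions, the errors raise the objective, and exact steps lower it by the same amount along a much gentler slope.

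### 4.1 General KL Functions

**Proof of Theorem 4.1 in case (i)** Let $\lambda_n=\sqrt{2^nE(I_n)}$. By reducing the tolerances, we may assume that $\lambda_n\le1$ while $\sum_n\lambda_n=\infty$. Let $\mathcal N$ consist of the even or of the odd integers $n\ge30$, chosen so that $\sum_{n\in\mathcal N}\lambda_n=\infty$.

*Step lengths and values.* Set $b_0=0$. For $n\in\mathcal N$, define
$$
\begin{aligned}
s_k&=\big(E(I_n)/2^{n-1}\big)^{1/2}, & b_{k+1}&=b_k-s_k^2/2 &&\text{for }k\in I_{n-1},\\
s_k&=\varepsilon_k, & b_{k+1}&=b_k+s_k^2/2 &&\text{for }k\in I_n .
\end{aligned}
$$
For all other $k$, set $s_k=0$ and $b_{k+1}=b_k$. Over $I_{n-1}\cup I_n$, the value $b_k$ falls from $0$ to $-E(I_n)/2\ge-2^{-n-1}$ and returns to $0$. The sum of the $s_k$ over these indices lies in $[\lambda_n/\sqrt2,\,2]$.

*The points.* Let $\omega(\tau)=(\cos\tau,\sin\tau,1/\tau)$ for $\tau\ge1$. For $0\le t\le2$,
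$$t/2\le\|\omega(\tau+t)-\omega(\tau)\|\le\sqrt2\,t .$$
Starting from $\tau_0=1$, we can therefore choose $\tau_{k+1}-\tau_k\in[s_k/\sqrt2,\,2s_k]$ so that the points $z^k=\omega(\tau_k)$ satisfy $\|z^{k+1}-z^k\|=s_k$. Since $\tau_k\to\infty$ and $s_k\to0$, the limit points of $\{z^k\}$ form the unit circle $S$ in the plane of the first two coordinates.

For $k\in I_{n-1}\cup I_n$ with $n\in\mathcal N$, we have $\tau_k\le1+4n$ and $(4n+2)^4\le2^n$. Hence, for all $k$,
$$-\tfrac12(\tau_k+1)^{-4}\le b_k\le0 . \tag{12}$$
We claim that
$$|b_l-b_k|\le\tfrac12\|z^l-z^k\|^2\qquad\text{for all }k<l . \tag{13}$$
If $\tau_l-\tau_k\le1$, the tangent vectors of $\omega$ on $[\tau_k,\tau_l]$ have pairwise nonnegative inner products, and so do the increments of the sequence. Thus $\|z^l-z^k\|^2\ge\sum_{k\le m<l}s_m^2\ge2|b_l-b_k|$. If $\tau_l-\tau_k>1$, the third coordinates differ by at least $(\tau_k+1)^{-2}$, and (12) gives (13).

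*The instance and the run.* Set $g_0(z^k)=b_k$, set $g_0=0$ on $S$, and set $g_0=\infty$ elsewhere. This function is well defined and is continuous on its compact domain.

By (13), the point $z^k$ is a minimizer in (11). For $k\in I_{n-1}$ with $n\in\mathcal N$, so is $z^{k+1}$, because $b_{k+1}+s_k^2/2=b_k$. Take $u^{k+1}=z^{k+1}$ for these indices and $u^{k+1}=z^k$ for all others. Then (11) holds for every $k$.

*The KL property.* A critical point has the form $(\bar u,\bar u)$. The point $\bar u$ is either isolated in $\operatorname{dom}g_0$ or belongs to $S$, where $g_0$ takes its largest finite value. Near the critical point, on $\operatorname{dom}F$, we therefore have
$$F(z,u)-F(\bar u,\bar u)\le\tfrac12\|z-u\|^2\le\tfrac12\operatorname{dist}^2(0,\partial F(z,u)).$$
So (2) holds with $\chi(t)=\sqrt{2t}$. □

This example also shows that, in cases (ii) and (iii) of Theorem 3.1, inequality (3) cannot be restricted to values above $F(\bar v)$.

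### 4.2 Functions with a Given Łojasiewicz Exponent

**Proof of Theorem 4.1 in case (ii)** We have $\sum_k\varepsilon_k<\infty$ and $\sum_nE_n^{1-\theta}=\infty$, where $E_n=E(W_n)\to0$. Discard finitely many windows so that $E_n\le1$, and put
$$\ell_n=E_n^{1-2\theta}\le|W_n|,\qquad s_n=E_n^\theta/16 .$$

*Step 1: a dense interval of errors in each window.* Either the last index of $W_n$ or the rest of $W_n$ carries at least half of $E_n$. By the minimality of $W_n$, in both cases we obtain an interval $V\subset W_n$ with $E(V)\ge E_n/2$ and $|V|\le2\ell_n$. Hence
$$\sum_{k\in V}\big(\varepsilon_k^2/8-2s_n^2\big)\ge E_n/32 .$$
Remove from $V$ an initial part, possibly empty, on which this sum is smallest. On the remaining interval $V_n$, whose first index we call $a_n$, all partial sums are nonnegative and the total is at least $E_n/32$. Thus
$$\frac18\sum_{l=a_n}^k\varepsilon_l^2\ge2s_n^2(k-a_n+1)\quad(k\in V_n),\qquad\frac{E_n}{32}\le\frac{E(V_n)}8\le\frac{E_n}8 . \tag{14}$$

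*Step 2: disjoint time slots.* Consider the slots $[a_n,a_n+33\ell_n]$ in order of increasing $\ell_n$. Select a slot if it is disjoint from those already selected. Every slot $m$ then meets a selected slot $n$ with $\ell_n\le\ell_m$.

Fix $n$ and $j\ge0$. If slot $m$ meets slot $n$ and $2^j\ell_n\le\ell_m<2^{j+1}\ell_n$, then $a_m$ lies in a fixed interval of length $99\cdot2^j\ell_n$. The windows $W_m\ni a_m$ are disjoint and have length at least $2^j\ell_n$. So the number of such $m$ is bounded by an absolute constant. Each of them satisfies
$$E_m^{1-\theta}\le2^{-j(1-\theta)/(2\theta-1)}E_n^{1-\theta}.$$
Summing over $j$ shows that $\sum E_n^{1-\theta}$ still diverges over the selected slots. Keep only these and renumber them in time order.

*Step 3: the instance.* We work in the plane and construct horizontal lines at increasing heights $Y_1,Y_2,\dots$, on which $g_0=0$. Everywhere else $g_0$ will be nonnegative, so the run can rest on these lines between slots.

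Suppose that slot $n$ starts at a point $o$ of height $Y_n$. Write $a=a_n$ and $s=s_n$. For $k\in V_n$, put
$$\nu_k=\sum_{l=a}^k\varepsilon_l,\qquad B_k=\frac18\sum_{l=a}^k\varepsilon_l^2,$$
and let $\nu$ and $B$ be their final values. Define an acute angle $\alpha$ by $\sin\alpha=2s/\sqrt B$. By (14), $\sin\alpha\le1/\sqrt2$, so $\cos\alpha\ge1/2$. With a sign to be chosen later, take the orthonormal vectors
$$e=(\pm\cos\alpha,\ \sin\alpha),\qquad f=(\mp\sin\alpha,\ \cos\alpha).$$
For each $k\in V_n$, define $g_0$ on a segment by
$$g_0(o+\tau e+\nu_kf)=B_k-s\tau,\qquad0\le\tau\le B_k/s .$$
Let $Y_{n+1}=Y_n+(B/s)\sin\alpha+\nu\cos\alpha$. All these segments lie between the heights $Y_n$ and $Y_{n+1}$. They meet the two lines only at the far end of the last segment, where the value is $0$.

Since $Y_{n+1}-Y_n\le2\sum_{k\in V_n}\varepsilon_k$, the heights converge. Set $g_0=0$ on the limiting line, and $g_0=\infty$ at all points not yet covered. Then $g_0$ is nonnegative and lower semi-continuous.

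*Step 4: the run in one slot.* Let $z=o+\tau e+\nu_kf$ lie on segment $k$. We compare the candidates for minimizing $g_0(u)+\frac12\|u-z\|^2$.

- At the point with parameter $\tau'$ on any segment $l$ of this slot, the objective is at least $B_k-s\tau'+\frac12(\tau'-\tau)^2$, because $|B_l-B_k|\le\frac18(\nu_l-\nu_k)^2$. Equality holds on segment $k$.
- At heights at most $Y_n$, the objective is at least $\nu_k^2/8\ge B_k\ge g_0(z)$.
- At heights at least $Y_{n+1}$, the best candidate is the vertical projection of $z$ onto the upper line. Its objective is at least $2(B-s\tau)^2/B$. This is at least $g_0(z)$ if $s\tau\le B/2$.

Hence $z+se$ is a minimizer whenever $s\tau\le B/2$ and $z+se$ lies on segment $k$.

Start with $u^{a+1}=o$ and $z^{a+1}=o+\varepsilon_af$. For the other indices $k\in V_n$, take
$$u^{k+1}=z^k+se,\qquad z^{k+1}=u^{k+1}+\varepsilon_kf .$$
Here $z^k$ lies on segment $k-1$ with $\tau=(k-a-1)s$, so both requirements above follow from (14).

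After $V_n$, make no errors. The run advances along the last segment by steps $se$, at least until $s\tau>B/2$. From then on, the three comparisons show that a minimizer is either the point with parameter $\min\{\tau+s,B/s\}$ on that segment or the vertical projection onto the upper line. The run therefore reaches the upper line by iteration
$$a+\lceil B/s^2\rceil\le a+33\ell_n .$$
Its arrival point is the starting point of the next slot. This argument uses only the current slot and the inequality $g_0\ge0$, so the inductive construction is consistent.

*Step 5: failure of convergence.* The horizontal displacement in slot $n$ is $\pm(\tau\cos\alpha-\nu\sin\alpha)$ for some $\tau\in[B/(2s),B/s]$. By (14),
$$E_n^{1-\theta}/8\le\tau\cos\alpha\le2E_n^{1-\theta}.$$
These terms tend to zero and have a divergent sum, while the terms $\nu\sin\alpha$ are summable over the slots. Choose the sign $+$ until a slot ends with first coordinate above $1$, then the sign $-$ until one ends below $0$, and repeat. The run is bounded and does not converge.

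*Step 6: the exponent.* Let $w=(z-u,\ u-z+\xi)\in\partial F(z,u)$. If $g_0(u)>0$, then $u$ lies on a segment of some slot $n$, and not at its far end. Hence $\langle\xi,e\rangle\le-s_n$, so $s_n\le\|\xi\|\le\sqrt2\|w\|$. Since $g_0(u)\le E_n=(16s_n)^{1/\theta}$, we obtain
$$0\le F(z,u)\le\tfrac12\|w\|^2+C\|w\|^{1/\theta}.$$
The same bound holds when $g_0(u)=0$. Thus all critical points have the value $0$, and (3) holds at each of them. □

### 4.3 A Semi-algebraic Example

The instances in Sects. 4.1 and 4.2 depend on the tolerances and are not semi-algebraic. The next example shows that the threshold in Corollary 3.1(iii) is sharp even for semi-algebraic problems.

**Proposition 4.1** *Let $\theta\in(1/2,1)$ and $a=1-1/(2\theta)$. There are an instance of (P) with polynomial $G$ and a bounded run of Algorithm 1 such that:*

- *Assumptions 1 and 2 hold, and $F$ has Łojasiewicz exponent $\theta$ at every limit point;*
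- *$\sum_kk^a\varepsilon_k<\infty$, but $\{z^k\}$ does not converge.*

*If $\theta$ is rational, then $F$ is semi-algebraic.*

**Proof** Put $N=1/(1-\theta)>2$ and $\kappa=1/(2N(N-1))$. Take three scalar blocks with $g_1=g_2=g_3=0$, let $u=(u_1,u_2,u_3,s)$, and define
$$G(z,u)=\frac{2+s}2(z_1-u_1)^2+\frac{2-s}2(z_2-u_2)^2+\frac12(z_3-u_3)^2 .$$
With $x=u_1+u_2$, let
$$g_0(u)=\begin{cases}-\kappa x^N,& x\in[0,1],\ s=0,\ u_3=0,\\ \ \ \kappa x^N,& x\in[0,1],\ s=\pm1,\ su_3\ge0,\\ \ \ \infty,&\text{otherwise.}\end{cases}$$
Choose $L_i^k\in[1,3]$ equal to the curvature of subproblem $i$. Then Assumptions 1 and 2 hold, and exact FISTA returns $z_i=u_i$.

*Exact iterations.* Write $\xi=z_1+z_2$ and $\zeta=z_1-z_2$, and suppose that $0<\xi\le1/2$. For fixed $s$ and $x$, the first two terms of $G$ have the minimum $\frac{4-s^2}8(x-\xi)^2$, attained at
$$u_1-u_2=\zeta+\tfrac s2(\xi-x).$$
The remaining problem in $x$ is strictly convex. Its solution satisfies
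$$x=\xi+\kappa Nx^{N-1}\in[\xi,2\xi]\quad(s=0),\qquad x=\xi-\tfrac43\kappa Nx^{N-1}\in[\xi/2,\xi]\quad(s=\pm1).$$

If $z_3=0$, only $s=0$ gives a negative objective in step 1. An exact iteration then increases $\xi$ and preserves $\zeta$ and $z_3$.

If $|z_3|\ge(2\xi)^{N/2}$, the choice $s=\operatorname{sign}z_3$ gives an objective of at most $\kappa\xi^N$. The other choices give at least $\frac12z_3^2-\kappa(2\xi)^N>\kappa\xi^N$. An exact iteration then preserves $z_3$, decreases $\xi$, and moves $\zeta$ in the direction $\operatorname{sign}z_3$ by half of that decrease.

*The run.* Let $\lambda_n=1/(n\log n)$ for $n\ge8$. Cycle $n$ starts with $z_3=0$ and $\xi\in[\lambda_n/2,\lambda_n]$.

1. Iterate until $\xi\ge2\lambda_n$. In the last of these iterations, use an error to set $z_3=\pm(8\lambda_n)^{N/2}$.
2. Iterate until $\xi\le\lambda_{n+1}$. In the last of these iterations, use an error to reset $z_3=0$.

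The tolerance is $(8\lambda_n)^{N/2}$ in these two iterations and zero in all others. Throughout the cycle, $\xi\in[\lambda_{n+1}/2,4\lambda_n]$.

Cycle $n$ moves $\zeta$ in the chosen direction by an amount in $[\lambda_n/2,2\lambda_n]$. Since $\sum_n\lambda_n=\infty$, suitable signs keep $\zeta$ bounded and make it cross $[0,1]$ infinitely often.

Each iteration of cycle $n$ changes $\xi$ by at least a constant times $\lambda_n^{N-1}$. The cycle thus lasts $O(\lambda_n^{2-N})$ iterations and ends at an index $k=O(n\lambda_n^{2-N})$. Using $a=(N-2)/(2N-2)$, we obtain
$$\sum_kk^a\varepsilon_k\le C\sum_nn^a\lambda_n^{N/2-a(N-2)}=C\sum_n\frac1{n(\log n)^{1+a}}<\infty .$$

*The exponent.* All limit points have $x=0$ and $F=0$. Let $w\in\partial F(z,u)$ with $x<1$. The $z$-components of $w$ give $G(z,u)\le\frac12\|w\|^2$. If $x>0$, its $z_1$- and $u_1$-components sum to $\pm\kappa Nx^{N-1}$. Since $N/(N-1)=1/\theta$, it follows that $|F|\le\frac12\|w\|^2+C\|w\|^{1/\theta}$. This gives (3). □

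## 5 Conclusion

We extended the global convergence theorem for NAM with FISTA to inexact computations with non-monotone objective values. The admissible tolerances were characterized exactly, both for the KL class and for each Łojasiewicz exponent. Non-increasing tolerances need only be summable, whereas irregular summable errors can destroy convergence even on semi-algebraic problems. For the semi-algebraic class we obtained the sharp weighted summability threshold; a characterization sequence by sequence remains open there.

## Appendix

### A Results on the Nested Algorithms

Fix $k\ge1$ and $i\ge1$, and omit both indices. Write $Q_l=Q(\cdot\,;y^l)$. The momentum coefficients are $\beta_0=0$ and $\beta_l=(t_{l-1}-1)/t_l\in[0,1)$.

When $g$ is convex, let $\hat x^{l+1}$ be the minimizer of $Q_l$, and put $K_0=0$ and $K_{l+1}=\frac L2\|\hat x^{l+1}-x^l\|^2$. Since $Q_l$ is $L$-strongly convex,
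$$\frac L2\|x^{l+1}-\hat x^{l+1}\|^2\le\varepsilon^2,\qquad Q_l(\hat x^{l+1})+K_{l+1}\le Q_l(x^l),\qquad\frac L2\|y^l-x^l\|^2\le\beta_l^2\big(\sqrt{K_l}+\varepsilon\big)^2. \tag{15}$$

**Lemma A.1** *Under Assumption 2, let $\rho_l=\Psi(x^l)-\min\Psi$. There are $q\in(0,1)$ and $C>0$, depending only on $\sigma$ and $\bar L$, such that $\rho_l\le q^l\rho_0+C\varepsilon^2$ for all $l$. In particular, (9) holds.*

**Proof** Let $\gamma=\frac14\min\{1,\sigma/\bar L\}$. Fix $l$ and write
$$\hat x=\hat x^{l+1},\qquad R=Q_l-\Psi,\qquad m=Q_l(\hat x)-\min\Psi\ge0,$$
where $g$ is cancelled in the definition of $R$. The function $R$ is nonnegative and convex on the whole space and has an $L$-Lipschitz gradient. Also, $-\nabla R(\hat x)\in\partial\Psi(\hat x)$. Therefore
$$2\sigma\big(\Psi(\hat x)-\min\Psi\big)\le\|\nabla R(\hat x)\|^2\le2LR(\hat x).$$
This gives $m\le(1+L/\sigma)R(\hat x)$, and so $R(\hat x)\ge2\gamma m$. By the convexity of $R$ and (15),
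$$R(x^{l+1})\ge R(\hat x)-2\varepsilon\sqrt{R(\hat x)}\ge\tfrac12R(\hat x)-2\varepsilon^2\ge\gamma m-2\varepsilon^2 .$$
It follows that
$$\rho_{l+1}\le m+\varepsilon^2-R(x^{l+1})\le(1-\gamma)m+3\varepsilon^2,$$
and hence $(1+\gamma)\rho_{l+1}\le m+4\varepsilon^2$.

The convexity of $\varphi$ gives $Q_l(x^l)\le\Psi(x^l)+\frac L2\|x^l-y^l\|^2$. Together with (15), this yields
$$(1+\gamma)\rho_{l+1}+K_{l+1}\le\rho_l+\big(\sqrt{K_l}+\varepsilon\big)^2+4\varepsilon^2 . \tag{16}$$
Strong convexity gives $\|x^{l+1}-x^l\|^2\le\frac4\sigma(\rho_l+\rho_{l+1})$, so
$$K_{l+1}\le(\rho_l+\rho_{l+1})/\gamma+2\varepsilon^2 . \tag{17}$$
Add $\gamma^2/4$ times (17) to (16) and apply Young's inequality:
$$\Big(1+\frac{3\gamma}4\Big)\rho_{l+1}+\Big(1+\frac{\gamma^2}4\Big)K_{l+1}\le\mathcal V_l+\frac{9\varepsilon^2}{\gamma^2},\qquad\mathcal V_l:=\Big(1+\frac\gamma4\Big)\rho_l+\Big(1+\frac{\gamma^2}8\Big)K_l .$$
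Thus $\mathcal V_{l+1}\le q(\mathcal V_l+9\varepsilon^2/\gamma^2)$, where
$$q=\max\Big\{\frac{1+\gamma/4}{1+3\gamma/4},\ \frac{1+\gamma^2/8}{1+\gamma^2/4}\Big\}<1 .$$
Iterating this inequality and using $K_0=0$ proves the lemma. □

**Lemma A.2** *Each of the updates (a)–(c) in Sect. 3.2 satisfies (B).*

**Proof** Let $x^0$ be the input and $x^+$ the output, and put $\Delta=\Psi(x^0)-\Psi(x^+)$. It suffices to bound both $\|x^+-x^0\|^2$ and $\Gamma(x^0)$ by a constant times $\Delta+C\varepsilon^2$, for a suitable $C$.

For (a), let $\rho=\Psi(x^0)-\min\Psi$. Inequality (9) gives $(1-q)\rho\le\Delta+C\varepsilon^2$. Moreover, $\Gamma(x^0)\le\rho$ and $\|x^+-x^0\|^2\le\frac4\sigma(2\rho+C\varepsilon^2)$. This proves the claim.

For (b) and (c), we have $\Psi\le Q_0\le\Psi+\bar L\|\cdot-x^0\|^2$. The first step therefore satisfies
$$\Psi(x^1)\le\Psi(x^0)-\Gamma(x^0)+\varepsilon^2 . \tag{18}$$

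In (c), every step satisfies $\Psi(x^{l+1})+\frac\nu2\|x^{l+1}-x^l\|^2\le\Psi(x^l)+\varepsilon^2$. Summing over the at most $J$ steps bounds $\|x^+-x^0\|^2$. Summing from $l=1$ and adding (18) bounds $\Gamma(x^0)$.

In (b), we have $t_l\le l+1\le J$, so $\beta_l\le1-1/J$. Also, $Q_l\le\Psi+\frac L2(1+\frac1J)\|\cdot-y^l\|^2$. By (15) and Young's inequality,
$$
\begin{aligned}
\Psi(x^{l+1})+K_{l+1}&\le\Psi(x^l)+\Big(1+\frac1J\Big)\beta_l^2\big(\sqrt{K_l}+\varepsilon\big)^2+\varepsilon^2\\
&\le\Psi(x^l)+\Big(1-\frac1{2J}\Big)K_l+(2J+2)\varepsilon^2 .
\end{aligned}
$$
Summation gives $\frac1{2J}\sum_lK_l\le\Delta+C\varepsilon^2$. By (15) and $L\ge\nu$, this bounds $\|x^+-x^0\|^2$. Since $\beta_1=0$, the term containing $K_1$ can be omitted when $l=1$. Summing from $l=1$ then gives $\Psi(x^+)\le\Psi(x^1)+C\varepsilon^2$, and (18) bounds $\Gamma(x^0)$. □

Proposition 3.1 follows from Lemma A.1 and case (a) of Lemma A.2.

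### B Proof of Proposition 3.2

*Approximate descent.* Let $v^k=(z^k,u^{k+1})$, with blocks $v_0^k=u^{k+1}$ and $v_i^k=z_i^k$. Put
$$S_k=\|z^{k+1}-z^k\|^2+\sum_{i=1}^p\Gamma_i^k(z_i^k)+\varepsilon_k^2 .$$
Summing (B) over the blocks and using step 1, we obtain
$$F_{k+1}+c(S_k-\varepsilon_k^2)-pC\varepsilon_k^2\le F(v^k)\le F_k+\varepsilon_k^2 .$$
With $C_0=pC+c+1$, this gives
$$D_k\ge cS_k\ge c\varepsilon_k^2,\qquad-D_k\le F(v^k)-F_k\le\varepsilon_k^2 . \tag{19}$$
In particular, $|F_{k+1}-F_k|=O(D_k)$. Since $F$ is bounded from below and $\sum_k\varepsilon_k^2<\infty$, we have $\sum_kD_k<\infty$, and $F_k$ converges.

*The auxiliary points.* For $i=0,\dots,p$, let $\bar v_i^k$ minimize $\Psi_i^k+2\bar L\|\cdot-v_i^k\|^2$. This function is lower semi-continuous, and it is coercive because $\Gamma_i^k(v_i^k)\le S_k<\infty$. For $i=0$, the last bound follows from step 1. By minimality and the definition of the proximal gap,
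$$2\bar L\|\bar v_i^k-v_i^k\|^2\le\Psi_i^k(v_i^k)-\Psi_i^k(\bar v_i^k)\le S_k+\bar L\|\bar v_i^k-v_i^k\|^2 .$$
Hence
$$\bar L\|\bar v_i^k-v_i^k\|^2\le S_k,\qquad0\le\Psi_i^k(v_i^k)-\Psi_i^k(\bar v_i^k)\le2S_k . \tag{20}$$
All arguments of $G$ used below are within $O(\sqrt{S_k})$ of $v^k$. They therefore lie in a fixed ball, on which $\nabla G$ is Lipschitz.

*Proof of (5).* By the optimality conditions for the points $\bar v_i^k$, the vector with blocks
$$4\bar L(v_i^k-\bar v_i^k)+\nabla_iG(\bar v^k)-\nabla\varphi_i^k(\bar v_i^k)$$
belongs to $\partial F(\bar v^k)$. Its norm is $O(\sqrt{S_k})$.

Next, the terms $g_i$ cancel in the identity
$$F(\bar v^k)-F(v^k)-\sum_{i=0}^p\big[\Psi_i^k(\bar v_i^k)-\Psi_i^k(v_i^k)\big]=G(\bar v^k)-G(v^k)-\sum_{i=0}^p\big[\varphi_i^k(\bar v_i^k)-\varphi_i^k(v_i^k)\big].$$
On the right, both $G(\bar v^k)-G(v^k)$ and the sum equal $\langle\nabla G(v^k),\bar v^k-v^k\rangle+O(S_k)$. So (20) gives $|F(\bar v^k)-F(v^k)|=O(S_k)$. Together with (19), this proves (5).

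*Limit points.* Since $S_k\to0$, the distances between $\bar v^k$, $v^k$ and $(z^{k+1},u^{k+1})$ tend to zero. These sequences thus have the same limit points. Let $\bar v^k\to v^*$ along a subsequence. Minimality gives
$$\Psi_i^k(\bar v_i^k)\le\Psi_i^k(v_i^*)+2\bar L\|v_i^*-v_i^k\|^2,$$
so $\limsup g_i(\bar v_i^k)\le g_i(v_i^*)$ along that subsequence. With lower semi-continuity and (5), we obtain
$$F(v^*)=\lim F(\bar v^k)=F^* .$$
Since $\operatorname{dist}(0,\partial F(\bar v^k))\to0$, the closedness of the limiting sub-differential gives $0\in\partial F(v^*)$. □
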